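# Token-Level Magnetic Preference Optimization: A Critical Temperature for Solving One Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnetic Preference Optimization (MPO) aligns a language model in rounds, each of which solves a KL-regularized problem around a reference policy. Its analysis treats a whole response as one action and gives each round a linear rate that does not depend on the response length $H$. Its implementation, however, applies the KL term as a per-token loss. We study the fixed point of such a round, for tabular policies whose return is the win probability. We find a critical temperature $\alpha_c$, defined by an explicit delay differential equation and satisfying $0.307<\alpha_c<0.364$.

For each fixed temperature $\alpha<\alpha_c$, approximating the fixed point's first-token distribution to a small constant accuracy is PSPACE-hard and needs $2^{\Omega(H)}$ preference queries in the worst case. Even with exact gradients, MPO can need $\Omega(H)$ steps under any step-size schedule. These bounds hold whether the opponent is frozen or updated. For each fixed $\alpha>\alpha_c$ and a frozen opponent, as in the MPO implementation, polynomially many noisy comparisons suffice at any fixed accuracy. The results concern a single round and do not rule out convergence across rounds.

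## 1 Introduction

Human preferences need not be transitive, so alignment is often posed as finding a Nash equilibrium (NE) of a two-player preference game (Munos et al., 2024; Swamy et al., 2024). Wang et al. (2025) proposed Magnetic Preference Optimization (MPO) to reach this NE with a single final model. MPO works in rounds. Each round runs Magnetic Mirror Descent (MMD; Sokota et al., 2023) with a KL penalty of temperature $\alpha$ toward a reference policy, called the magnet. The resulting policy becomes the next magnet.

The efficiency of this scheme rests on each round being easy. Theorem 3.2 and Lemma 3.6 of Wang et al. state that, for a suitable step size $\eta$, $k$ steps shrink the KL divergence to the round's solution by $(1+\eta\alpha)^{-k}$. This factor does not involve the response length. Their Theorem 3.5 adds that it makes no difference whether the KL term is a loss (MPO) or a part of the reward (MPO-RT).

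These statements concern distributions over whole responses, while the implementation applies the KL loss at each sampled prefix. Such a loss is known to give only part of the gradient of the response-level KL divergence (Tang & Munos, 2025). One might still hope to extend the guarantees to it, perhaps with worse constants.

In this paper, we show that no such extension is possible below a critical temperature $\alpha_c\in(0.307,0.364)$. We work with tabular policies, responses of length $H$, and a return equal to the win probability.

- **Below $\alpha_c$, no algorithm can solve every round efficiently.** Estimating the fixed point's first-token distribution, to a constant accuracy depending on $\alpha$, takes $2^{\Omega(H)}$ preference queries and is PSPACE-hard (Theorem 3.4).
- **Below $\alpha_c$, the linear rate fails even with exact gradients.** The error can remain constant for $\Omega(H(1+1/(\eta\alpha)))$ steps. With a frozen opponent this order is tight (Theorem 3.5).
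- **The threshold for query complexity is exact when the opponent is frozen.** Above $\alpha_c$, the fixed point is Lipschitz in the preferences uniformly in $H$. Its next-token distributions can be estimated in polynomial time at any fixed accuracy (Theorem 3.6).

## 2 Preliminaries

### 2.1 Token-Level Preference Games

Fix a prompt and a finite vocabulary $\mathcal A$ with at least two tokens. A response is a string $y\in\mathcal A^H$. A policy $\pi$ gives a distribution $\pi(\cdot\mid s)$ on $\mathcal A$ at each proper prefix $s$, and $sa$ denotes $s$ followed by the token $a$.

A preference model is a function $\mathcal P(y\succ y')\in[0,1]$ with $\mathcal P(y\succ y')+\mathcal P(y'\succ y)=1$. For a policy $\sigma$, write $\mathcal P(y\succ\sigma)=\mathbb E_{y'\sim\sigma}\mathcal P(y\succ y')$. An *exact query* returns $\mathcal P(y\succ y')$ for a chosen pair. A *noisy comparison* returns an independent Bernoulli variable with that mean.

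The magnet $\mu$ is a policy with positive probabilities. Throughout, $\beta=1/\alpha$, and TV denotes total variation distance.

### 2.2 MPO with a Per-Token KL Loss

A round starts at $\pi^0=\mu$. Given an opponent $\sigma^k$, define the scaled values
$$U^k(s)=\beta\,\mathbb E_{y\sim\pi^k}[\mathcal P(y\succ\sigma^k)\mid s].$$
At every prefix, the policy is updated by
$$\pi^{k+1}(\cdot\mid s)=\arg\max_p\Big\{\alpha\sum_ap(a)U^k(sa)-\alpha D_{\rm KL}(p\,\|\,\mu(\cdot\mid s))-\frac1{\eta_k}D_{\rm KL}(p\,\|\,\pi^k(\cdot\mid s))\Big\}.$$
The solution is $\pi^k(a\mid s)\propto\mu(a\mid s)e^{\theta^k(sa)}$, where $\theta^0=0$ and
$$\theta^{k+1}=(1-\lambda_k)\theta^k+\lambda_kU^k,\qquad\lambda_k=\frac{\eta_k\alpha}{1+\eta_k\alpha}.\tag{1}$$
We write $\Lambda_k=\sum_{i<k}\lambda_i$ and consider two modes.

- In the *frozen mode*, $\sigma^k=\mu$. This matches the implementation of Wang et al., which uses one snapshot as both opponent and magnet.
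- In the *simultaneous mode*, $\sigma^k=\pi^k$, as in their analysis.

This is the tabular form of the MPO objective under two conventions. First, the sampled prefixes are held fixed when the KL loss is differentiated, as in the method of Tomar et al. (2022) on which MPO is modeled. Second, the preference is paid once and is not discounted, so the expected return equals the payoff of the game.

### 2.3 The Target of a Round

**Definition 2.1 (Target).** A *target* is a policy $\pi^*$ with positive probabilities that the update leaves unchanged.

By (1), a target satisfies $\pi^*(a\mid s)\propto\mu(a\mid s)e^{U(sa)}$, where $U(y)=\beta\mathcal P(y\succ\sigma)$ on responses and
$$U(s)=B_{\mu(\cdot\mid s)}\big((U(sa))_a\big),\qquad B_m(q)=\frac{\sum_am_ae^{q_a}q_a}{\sum_am_ae^{q_a}}.\tag{2}$$
In the frozen mode, $\sigma=\mu$ and backward induction gives a unique target. In the simultaneous mode, $\sigma=\pi^*$ and a target exists by Brouwer's theorem. Our lower bounds apply to every target.

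MPO-RT also charges each token for later KL penalties. This replaces $B_m(q)$ by $\log\sum_am_ae^{q_a}$, so that $e^{U(s)}=\mathbb E_\mu[e^{\beta\mathcal P(y\succ\sigma)}\mid s]$. This is the average of a function with values in $[1,e^\beta]$. With a frozen opponent, Monte Carlo therefore estimates the next-token distributions of MPO-RT's fixed point from a number of comparisons independent of $H$, at every temperature.

## 3 A Phase Transition for Token-Level MPO

In this section, we define the critical temperature and state the results on each side of it. The proofs are in Appendix B.

### 3.1 The Critical Temperature

Let $p_a\propto m_ae^{q_a}$. Differentiating (2) gives
$$\partial B_m(q)/\partial q_a=p_a\,(1+q_a-B_m(q)).\tag{3}$$
Under the target, the values $U_t=U(y_{\le t})$ form a martingale in $[0,\beta]$. By the chain rule, the derivative of the root value with respect to $U(y)$ is $\pi^*(y)W(y)$, where
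$$W=\prod_t(1+U_{t+1}-U_t).$$
The sensitivity of the root to the rewards is thus $\mathbb E|W|$. We always have $\mathbb EW=1$, but factors can be negative once $\beta>1$. This leads to the question: *at which temperatures can the sensitivity grow without bound?*

Let $f(d)=|1-d|e^d$, and let $d_0\in(1.27,1.28)$ solve $f(d_0)=1$. Then $f\le1$ on $(-\infty,d_0]$, and $f'(d)=de^d$ for $d>1$.

**Definition 3.1 (Critical Temperature).** Let $N(u)=u$ on $[0,d_0]$. For $u\ge d_0$, let
$$N'(u)=\min_{0\le w\le u-d_0}\frac{N(u)-f(u-w)N(w)}{u-w}.\tag{4}$$
Let $\beta_c$ be the first positive zero of $N$, and put $\alpha_c=1/\beta_c$.

On each interval $[jd_0,(j+1)d_0]$, equation (4) is an ordinary differential equation whose right side is continuous in $u$ and Lipschitz in $N(u)$. So $N$ is well defined and continuously differentiable.

**Lemma 3.2.** *We have $2.75<\beta_c<3.25$. For all $u,w\in[0,\beta_c]$,*
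$$\max\{1,f(u-w)\}\,N(w)\le N(u)+N'(u)(w-u).\tag{5}$$

A rough numerical integration gives $\beta_c\approx3.16$. No proof uses this value.

A *martingale tree* is a finite rooted tree with positive transition probabilities and a value at each node, such that each internal value is the mean of its children's values. The product $W$ is taken along a random path from the root to a leaf.

**Lemma 3.3.**

*(i) If $\beta<\beta_c$, there are $p>1$ and $C$, depending only on $\beta$, such that $\mathbb E|W|^p\le C$ for every martingale tree with values in $[0,\beta]$.*

*(ii) If $L>\beta_c$ and $u\in(0,L)$, then $\mathbb E|W|$ is unbounded over binary martingale trees with root value $u$ and values in $[0,L]$.*

### 3.2 Lower Bounds below the Critical Temperature

Lemma 3.3(ii) gives a finite tree that amplifies a small change in its leaves. We turn it into AND and OR gates that tolerate small changes in their constants. The recursion (2) can then evaluate a Boolean formula of exponential size.

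**Theorem 3.4.** *Fix $\alpha<\alpha_c$. There are $c,\varepsilon_0>0$ and $H_0$, depending only on $\alpha$, for which the following holds in both modes.*

*For each $H\ge H_0$ there is a magnet $\mu$ on three tokens, with all next-token probabilities at least $c$, such that the following task needs $2^{cH}$ exact queries in the worst case: knowing $\mu$, output with probability at least $2/3$ a distribution within TV distance $\varepsilon_0$ of the first-token distribution of some target.*

*When $\mu$ and $\mathcal P$ are both given as Boolean circuits, the same task is PSPACE-hard.*

An exact gradient averages over all responses, so Theorem 3.4 does not limit the number of exact steps. The next theorem does.

**Theorem 3.5.**

*(i) Fix $\alpha<\alpha_c$. The constants in Theorem 3.4 can be chosen so that, for each $H\ge H_0$ and the same magnet, there are two preference models with the following property. In either mode, for every step-size sequence and every $k$ with $\Lambda_k\le cH$, one of the two models has*
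$$D_{\rm KL}(\pi^*\,\|\,\pi^k)\ge2\varepsilon_0^2\quad\text{for every target }\pi^*.$$

*(ii) In the frozen mode, for every $\alpha>0$, magnet and preference model,*
$$D_{\rm KL}(\pi^*\,\|\,\pi^k)\le H\beta^2(1+2\beta)^{2H}e^{-\Lambda_k}.$$

To compare with the response-level guarantee, take a constant step size and $k=\lfloor cH/\lambda_0\rfloor$. Every target has $D_{\rm KL}(\pi^*\|\mu)\le\beta H$. Contraction by $(1+\eta\alpha)^{-k}$ would therefore give an error of at most $\beta He^{1-cH}$, whereas the true error can be constant. Together, the two parts show that a frozen round below $\alpha_c$ takes $\Theta(H(1+1/(\eta\alpha)))$ exact steps in the worst case to reach a small constant error.

### 3.3 An Efficient Algorithm above the Critical Temperature

It remains to ask: *could a better construction prove the same query lower bound at a higher temperature?* With a frozen opponent, it could not.

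**Theorem 3.6.** *Fix $\alpha>\alpha_c$ and consider the frozen mode. There is a constant $C$, depending only on $\alpha$, such that the following hold for every vocabulary, length and magnet.*

*(i) The targets of two preference models satisfy $\mathrm{TV}(\pi^*,\tilde\pi^*)\le C\|\mathcal P-\tilde{\mathcal P}\|_\infty$ as distributions on responses.*

*(ii) Given a prefix $s$ and $\varepsilon\in(0,1/2]$, an algorithm estimates $\pi^*(\cdot\mid s)$ within TV distance $\varepsilon$ with probability at least $2/3$. It reads $\mu(\cdot\mid s)$ and uses at most*
$$|\mathcal A|\log|\mathcal A|\cdot(H/\varepsilon)^{C\log(1/\varepsilon)}$$
*noisy comparisons, draws from $\mu$ at chosen prefixes, and arithmetic operations.*

The idea is to multiply all rewards by a complex number $z$. Lemma 3.3(i) implies that the values are analytic in a neighborhood of $[0,1]$ whose width does not depend on $H$. They are therefore determined to accuracy $\varepsilon$ by $O(\log(1/\varepsilon))$ Taylor coefficients at $z=0$. Appendix A gives an unbiased estimator for each coefficient.

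## 4 Relation to the Reported Experiments

**Temperatures.** Wang et al. train MPO with $\alpha=0.2$ and $\alpha=0.3$, and Lemma 3.2 places both below $\alpha_c$. This comparison is nominal. Their pseudocode pays the preference at every token, which multiplies the return at each position by a factor of at least one. We do not analyze that variant.

**MPO and MPO-RT.** They report a large performance gap between two methods that their theory treats as equivalent. At the token level, below $\alpha_c$ and with a frozen opponent, the two fixed points differ exponentially in worst-case query complexity. We do not claim that this explains the observed gap, since the two methods were also run at different temperatures.

**Scope.** Our lower bounds concern the distance to the round's target, which is the quantity their Lemma 3.6 controls. They do not show that the trained policy has a poor win rate. In fact, one fixed response is an NE of every unregularized game used in the query lower bound. The difficulty comes entirely from the per-token regularizer.

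## 5 Related Work

**Self-Play with a Moving Reference.** Perolat et al. (2021), Abe et al. (2024) and Wang et al. (2025) approach an unregularized NE by repeatedly replacing the reference policy. Update (1) is the behavioral form of MMD, which Sokota et al. (2023) studied empirically. Its fixed points are logit agent quantal response equilibria (McKelvey & Palfrey, 1998), weighted by $\mu$. Yu et al. (2026) note that passing to a behavioral KL term is one of the steps that breaks their convergence argument. We show that the per-round guarantee itself fails.

**Per-Token KL Losses.** Tang & Munos (2025) showed that a token-level loss ignores the effect of a token on later penalties; see also Appendix A of CREMA (2026). The difference between the two gradients is therefore known. To our knowledge, the threshold and the complexity bounds are new.

**Boltzmann Backups.** The operator $B_m$ can expand distances (Littman, 1996). The closest earlier example is due to Asadi & Littman (2017), who gave a discounted MDP in which Boltzmann value iteration has two fixed points. Our gates use a similar bistability, which we obtain at every temperature below $\alpha_c$. Sparse sampling (Kearns et al., 2002) has cost exponential in the horizon, and Grill et al. (2019) used smoothness to speed up planning with log-sum-exp backups.

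**Techniques.** The form of our result follows the computational transition for the hard-core model (Weitz, 2006; Sly, 2010). Lemma 3.3 uses Burkholder's (1984) method of special functions. Lemma B.3 adapts standard estimates for BMO martingales (Kazamaki, 1994). The analytic continuation is Barvinok's (2016) interpolation method. The estimator resembles branching Monte Carlo schemes (Henry-Labordère et al., 2019).

## 6 Conclusion

In the tabular model, the length-independent guarantee for a round of MPO does not extend to a per-token KL loss at any temperature below $\alpha_c$. With a frozen opponent and a small fixed accuracy, $\alpha_c$ separates exponential from polynomial query complexity. We leave open the point $\alpha=\alpha_c$, the simultaneous mode above $\alpha_c$, and whether update (1) itself has a length-independent rate above $\alpha_c$.

## Appendix A: Pseudocode

For $k\ge2$, a *pattern of order $k$* consists of an integer $j\in\{2,\dots,k\}$, positive integers $k_1,\dots,k_j$ with sum $k$, and a partition $\Pi$ of $\{1,\dots,j\}$. Its coefficient is
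$$w=(-1)^{|\Pi|-1}\frac{(|\Pi|-1)!}{(j-1)!}.$$
Let $A_k$ be the sum of $|w|$ over all patterns of order $k$.

**Algorithm 1: $\mathrm{Coef}(k,s)$.** All draws and recursive calls use fresh randomness.

1. If $k=1$, complete $s$ to a response $y$ using $\mu$ and draw $y'\sim\mu$. Return $\beta$ times a noisy comparison of $y$ with $y'$.
2. If $|s|=H$, return $0$.
3. Draw $t$ uniformly from $\{|s|,\dots,H-1\}$. Extend $s$ to a prefix $s'$ of length $t$ using $\mu$.
4. Draw a pattern of order $k$ with probability $|w|/A_k$. For each block $J\in\Pi$, draw $a_J\sim\mu(\cdot\mid s')$.
5. Return $(H-|s|)\,A_k\operatorname{sign}(w)\prod_{J\in\Pi}\prod_{i\in J}\mathrm{Coef}(k_i,s'a_J)$.

## Appendix B: Proofs

Constants depend only on $\beta$, and $D^+$ denotes the upper right Dini derivative. Lemmas B.2 and B.3 rely on Lemma 3.3, whose proof uses only Lemma 3.2.

### B.1 Additional Lemmas

**Lemma B.1.** *If two softmax distributions have logits differing by at most $\xi$ in each coordinate, their KL divergence is at most $\xi^2/2$ and their TV distance is at most $\xi$. The TV distance between two policies' completions of a prefix is at most the expected sum, under either policy, of their next-token TV distances.*

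*Proof.* If $X$ is the logit difference, the KL divergence is $\log\mathbb Ee^{X-\mathbb EX}$. Apply Hoeffding's lemma and then Pinsker's inequality. For the second claim, couple the policies optimally at each token until they first disagree. ∎

A *gadget* is a finite tree with at most three children per node and positive edge weights. Each leaf holds a variable or a constant in $(0,\beta)$. An internal node evaluates $B_m$ on its children, with the edge weights as $m$. The output is analytic in the variables. It is a convex combination of the leaf values with positive coefficients.

**Lemma B.2 (Gates).** *Let $\beta>\beta_c$. There are $0<b_0<b_1<\beta$, numbers $0<\delta'\le\delta<(b_1-b_0)/8$, and two-variable gadgets OR and AND with the following property. Put $I_i=[b_i-\delta,b_i+\delta]\subset(0,\beta)$. Then OR maps $I_i\times I_j$ into $I_{i\vee j}$ and AND maps it into $I_{i\wedge j}$. This remains true if each constant and weight is moved by at most $\delta'$. Each gadget has a constant larger than $\beta/2+\delta'$.*

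*Proof.* **Step 1: an amplifier.** Choose $\xi>0$ with $\beta-2\xi>\beta_c$, and put $u_0=\beta-\xi-1/2$. Note that $u_0>\beta/2$. Since $W$ is invariant under translation, Lemma 3.3(ii) gives a binary martingale tree with root value $u_0$, values in $[\xi,\beta-\xi]$, and $\mathbb E|W|>8\beta/\xi$. As $\mathbb EW=1$, we have $\mathbb EW^+>4\beta/\xi$.

Make each leaf with $W\le0$ a constant. Now consider a leaf with $W>0$ and value $w$. If $w=u_0$, make it the variable $x$. Otherwise give it two children: the variable $x$, with value $u_0$, and a constant in $\{\xi/2,\beta-\xi/2\}$ on the other side of $w$. Choose their probabilities to have mean $w$. The variable child then has probability at least $\xi/(2\beta)$ and contributes the factor $1+u_0-w\ge1/2$.

Give an edge of probability $p$ into a node of value $q$ the weight $pe^{-q}$. At $x=u_0$, the resulting gadget $F$ reproduces all values and probabilities of the martingale tree. By (3),
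$$F(u_0)=u_0,\qquad F'(u_0)\ge\frac{\xi}{4\beta}\,\mathbb EW^+>1.$$
In particular, $F$ has a constant leaf, since otherwise $F(x)=x$.

**Step 2: two attracting values.** Choose $\bar c<\beta$ larger than $u_0$ and all constants of $F$. Then $F(0)>0$ and $F(\bar c)<\bar c$. On $[0,\bar c)$, define
$$\psi(x)=e^{F(x)-\bar c}\,\frac{x-F(x)}{\bar c-x}.$$
We have $\psi(0)<0$, $\psi(u_0)=0$ and $\psi'(u_0)<0$. Also $\psi(x)\to\infty$ as $x\uparrow\bar c$.

Pick $x_1\in(0,u_0)$ with $\psi(x_1)>0$. By Sard's theorem, $\psi$ has a regular value $t\in(0,\psi(x_1))$. The equation $\psi=t$ has finitely many solutions, all simple, with at least one in each of $(0,x_1)$, $(x_1,u_0)$ and $(u_0,\bar c)$. Call the first three $b_0<b_*<b_1$. Around them, $t-\psi$ has the successive signs $+,-,+,-$.

Let $G(x)$ be a node with children $x,F(x),\bar c$ and weights $1,\kappa,\kappa t$. Then
$$G(x)-x=\frac{\kappa e^{\bar c}(\bar c-x)(t-\psi(x))}{e^x+\kappa e^{F(x)}+\kappa te^{\bar c}}.$$
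As $\kappa\to0$, $G$ tends to the identity in $C^1[0,\beta]$. Fix $\kappa$ so that $G$ is strictly increasing there. By the sign pattern, there is $\rho>0$ such that the iterates of $G$ converge to $b_0$ on $[b_0-\rho,b_*)$ and to $b_1$ on $(b_*,b_1+\rho]$. By monotonicity, the convergence is uniform on compact subsets of these two basins.

**Step 3: the gates.** Let $O(x,y)$ be a node with children $x,y,b$ and weights $1,1,m$, where $b\in\{b_0,b_1\}$. Put $h(q)=e^q(q-b_*)$. Then $O(x,y)-b_*$ has the sign of $h(x)+h(y)+mh(b)$.

Since $h(b_0)<0<h(b_1)$, the threshold $-mh(b)$ can be any nonzero real number. For OR, place it strictly between $2h(b_0)$ and $h(b_0)+h(b_1)$. For AND, place it strictly between $h(b_0)+h(b_1)$ and $2h(b_1)$.

Each $O(b_i,b_j)$ now lies in $[b_0,b_1]$, strictly on the required side of $b_*$. For small $\delta$, $O(I_i\times I_j)$ is a compact subset of the required basin. Composing $O$ with enough copies of $G$ brings the output within $\delta/2$ of the required value.

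This composition is a fixed finite tree. Uniform continuity gives $\delta'$, which we take small enough to keep weights positive and constants in $(0,\beta)$. The constant $\bar c>\beta/2$ gives the last claim, after decreasing $\delta'$ if necessary. ∎

**Lemma B.3 (Stability).** *Let $\beta<\beta_c$. There are $\delta_0,C>0$ with the following property. Let $U$ solve (2) with leaf values in $[0,\beta]$, and let $\pi(a\mid s)\propto\mu(a\mid s)e^{U(sa)}$. Add complex numbers of modulus at most $\delta\le\delta_0$ to the leaves. Then no denominator in (2) vanishes, and the new solution $U+D$ satisfies*
$$\max_s|D(s)|\le\min\{C\delta,1/4\},\qquad\mathbb E_\pi\sum_{t<H}v(y_{\le t})\le C\delta^2,$$
*where $v(s)$ is the variance of $D(sa)$ under $a\sim\pi(\cdot\mid s)$.*

*Proof.* Put $C_1=2\beta+3$. Suppose first that the new solution exists and that $M:=\max_s|D(s)|\le1/(8C_1)$.

**One step.** At a prefix $s$, take expectations over $a\sim\pi(\cdot\mid s)$. Put
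$$\Delta=U(sa)-U(s),\qquad\bar D=\mathbb ED(sa),\qquad X=D(sa)-\bar D.$$
Then $\mathbb E\Delta=\mathbb EX=0$, $|X|\le1/2$ and $v=\mathbb E|X|^2\le1/4$. Equation (2) gives
$$D(s)=\bar D+\frac{\mathbb E[e^X(\Delta+X)]}{\mathbb Ee^X}.$$
We have $|e^X-1-X|\le|X|^2$ and $|e^X-1|\le2|X|$. Hence the denominator is within $v$ of $1$, and the numerator is within $(\beta+2)v$ of $\mathbb E[\Delta X]$. Since $|\mathbb E[\Delta X]|\le\beta/2$,
$$D(s)=\bar D+\mathbb E[\Delta X]+R(s)=\mathbb E[(1+\Delta)D(sa)]+R(s),\qquad|R(s)|\le C_1v(s).\tag{6}$$

**Total variance.** Put $\tau=\mathbb E\Delta^2$. By (6) and Cauchy–Schwarz,
$$|D(s)|^2-|\bar D|^2\le2M\big(\sqrt{\tau v}+C_1v\big)\le v/2+4M^2\tau.$$
As $v=\mathbb E|D(sa)|^2-|\bar D|^2$, it follows that
$$v\le2\big(\mathbb E|D(sa)|^2-|D(s)|^2\big)+8M^2\tau.$$
Sum this along a completion of any prefix $s$. The expected sum of $\tau$ is the variance of a variable in $[0,\beta]$, so it is at most $\beta^2/4$. Therefore
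$$\mathbb E_\pi\Big[\sum_{t\ge|s|}v(y_{\le t})\,\Big|\,s\Big]\le S:=2(1+\beta^2)M^2.\tag{7}$$

**Size of the perturbation.** Condition on $s$, and let $W_t$ be the product of the factors $1+\Delta$ from $s$ to $y_{\le t}$. This is a martingale starting at $1$. Let $W_t^*$ be the running maximum of $|W_t|$, with $W^*_{|s|-1}=0$. Lemma 3.3(i) and Doob's inequality give $\mathbb EW_H^*\le C_0$. Iterating (6),
$$D(s)=\mathbb E[W_HD(y)]+\mathbb E\sum_tW_tR(y_{\le t}).$$
Summation by parts, followed by (7) at the prefix $y_{\le i}$, gives
$$\mathbb E\sum_tW_t^*v(y_{\le t})=\mathbb E\sum_i(W_i^*-W_{i-1}^*)\sum_{t\ge i}v(y_{\le t})\le C_0S.$$
Thus $M\le C_0\delta+C_2M^2$, where $C_2=2C_0C_1(1+\beta^2)$.

**Removing the assumption.** Put $M_0=\min\{1/(8C_1),1/(2C_2)\}$ and $\delta_0=M_0/(4C_0)$. We have shown that $M\le M_0$ implies $M\le2C_0\delta\le M_0/2$.

Scale the leaf perturbation by a parameter in $[0,1]$. Consider the set of parameters for which the solution exists with $M\le M_0$. It contains $0$ and is open by the improved bound. It is closed because $|\mathbb Ee^X|\ge3/4$ on it. So it is all of $[0,1]$, and (7) finishes the proof. ∎

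### B.2 Proof of Lemma 3.2

Write $g(u,w)=(N(u)-f(u-w)N(w))/(u-w)$, and allow $\beta_c=\infty$ for now.

**The inequality.** Let $d_0\le u<\beta_c$, and let $w$ be a minimizer in (4). Since $N'(u)=g(u,w)$,
$$\partial_ug(u,w)=-\frac{f'(u-w)N(w)}{u-w}=-e^{u-w}N(w)\le0.\tag{8}$$
The point $w$ stays feasible as $u$ increases, so $D^+N'(u)\le0$. As $N'$ is continuous, $N$ is concave up to $\beta_c$, and in particular $N(u)\le u$. Inequality (5) is concavity when $u-w<d_0$. It follows from (4) when $u-w\ge d_0$.

**The upper bound.** Suppose $\beta_c\ge3.25$. For $u\in[1.8,3.25]$, the choice $w=1/2$ is feasible. With $d=u-1/2$, it gives $dN'(u)\le N(u)-(d-1)e^d/2$. This says that $(N(u)+e^d/2)/d$ is nonincreasing.

At $u=1.8$, this quantity is at most $(1.8+e^{1.3}/2)/1.3<2.80$. At $u=3.25$, it is at least $e^{2.75}/5.5>2.84$. This is a contradiction.

**The lower bound.** Let $d_0<u<\beta_c$, with minimizer $w$. For $u'$ slightly below $u$, (5) gives $N'(u')\le g(u',w)$. By (8), the lower left Dini derivative of $N'$ at $u$ is at least $-we^{u-w}\ge-e^{u-1}$. Integrating twice, with $t=u-d_0$, gives
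$$N(u)\ge u-e^{d_0-1}(e^t-1-t)\qquad\text{on }[d_0,\beta_c].$$
The right side is concave and is positive at $d_0$. At $u=2.75$, it is at least $2.75-e^{0.28}(e^{1.48}-2.48)>0.2$. Hence $\beta_c>2.75$. ∎

### B.3 Proof of Lemma 3.3

**(i)** Choose $\chi>1$ with $\chi\beta<\beta_c$. Put $\tilde N(u)=N(\chi u+(\beta_c-\chi\beta)/2)$, which is positive on $[0,\beta]$.

For $d\ge d_0$, we have $f(\chi d)>f(d)\ge1$. By compactness, there is $p>1$ such that $f(d)^p\le\max\{1,f(\chi d)\}$ for all $|d|\le\beta$. Then (5) gives
$$f(u-w)^p\tilde N(w)\le\tilde N(u)+\tilde N'(u)(w-u)\qquad(u,w\in[0,\beta]).$$
Take $u=U_t$ and $w=U_{t+1}$. The last term has conditional mean zero, so $\tilde N(U_t)\prod_{i<t}f(U_i-U_{i+1})^p$ is a supermartingale. At a leaf, the product of the factors $f(U_i-U_{i+1})$ is at least $|W|e^{-\beta}$. Hence
$$\mathbb E|W|^p\le e^{p\beta}\,\max\tilde N/\min\tilde N.$$

**(ii)** For $u\in[0,L]$, let $K(u)$ be $e^u$ times the supremum of $\mathbb E|W|$ over the trees in question. The one-node tree shows that $K\ge1$, and clearly $K(0)=1$. Splitting a root of value $u$ into children of values $x<u<y$ gives
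$$(y-x)K(u)\ge(y-u)f(u-x)K(x)+(u-x)f(u-y)K(y),\tag{9}$$
with the convention $0\cdot\infty=0$.

Suppose $K$ is finite somewhere in $(0,L)$. Taking $x=0$ or $y=L$ in (9) and dropping a term gives
$$K(u)\ge\frac uyf(u-y)K(y),\qquad K(u)\ge\frac{L-u}{L-x}f(u-x)K(x).$$
Both factors tend to $1$, locally uniformly, as the two points approach each other. So $K$ is finite and continuous on all of $(0,L)$.

Now let $y\downarrow u$ in (9). Since $f(u-y)=1-O((y-u)^2)$,
$$D^+K(u)\le\frac{K(u)-f(u-x)K(x)}{u-x}\qquad(0\le x<u).$$
For $u\in(0,\beta_c)$, let $w=0$ if $u\le d_0$, and let $w$ be a minimizer in (4) otherwise. In both cases $N'(u)=g(u,w)$. Taking $x=w$, the ratio $Q=K/N$ satisfies
$$D^+Q(u)\le\frac{f(u-w)}{(u-w)N(u)}\big(Q(u)N(w)-K(w)\big).$$
If $w=0$, the right side is nonpositive. Otherwise it is a nonnegative, locally bounded multiple of $Q(u)-Q(w)$.

Thus $Q$ is nonincreasing on $(0,d_0]$. Suppose it is nonincreasing on $(0,u_1]$. For $u\in[u_1,u_1+d_0]$ with $u<\beta_c$, we have $w\le u_1$. Hence $D^+Q(u)$ is at most a locally bounded multiple of $(Q(u)-Q(u_1))^+$. Gronwall's inequality gives $Q(u)\le Q(u_1)$, and then $D^+Q(u)\le0$.

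By induction, $Q$ is nonincreasing on $(0,\beta_c)$. But $K\ge1$ and $N(u)\to0$ as $u\uparrow\beta_c$, a contradiction. ∎

### B.4 Proof of Theorem 3.4

**The magnet.** Take the gates of Lemma B.2, and let $\ell$ bound their depth. Put $n=\lfloor(H-1)/\ell\rfloor$. Let $\Phi$ be a complete binary AND/OR formula of depth $n$, with input $X\in\{0,1\}^{2^n}$.

Substitute the gates into each other according to $\Phi$. This gives a tree $\mathcal T$ of depth at most $H-1$. Each leaf is either a constant or an *input leaf* that refers to one bit $X_i$. Label a constant leaf by its constant and an input leaf by $b_{X_i}$.

Move the finitely many gate weights, gate constants and input labels by at most $\delta'/2$, identically in every copy, so that all weights and all ratios label$/\beta$ are rational. Make each internal node ternary by duplicating a child's subtree and splitting its weight. This changes no value.

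Choose a rational $\zeta\in(0,1)$ with $\zeta e^\beta/(1-\zeta)\le\delta'/\beta$. The magnet emits a *default* first token with probability $1-\zeta$. Each of the other two first tokens has probability $\zeta/2$ and leads to a copy of $\mathcal T$, where $\mu$ follows the normalized weights. After the default token or a leaf of $\mathcal T$, the remaining tokens are uniform. The magnet does not depend on $X$, and its probabilities are bounded below in terms of $\alpha$.

**The preferences.** A nondefault response $y$ inherits the label $L(y)\in(0,\beta)$ of its leaf. It beats each default response with probability $L(y)/\beta$. Two default responses tie, and so do two nondefault responses.

A response that reaches a constant above $\beta/2$ in the top gate therefore loses to no response. It is an NE for every $X$, as claimed in Section 4.

**Every target evaluates $\Phi$.** Let $\nu$ be the opponent's probability of a nondefault response. All values lie in $[0,\beta]$, so in both modes
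$$\nu\le\zeta e^\beta/(1-\zeta)\le\delta'/\beta.$$
A nondefault response has value $(1-\nu)L(y)+\nu\beta/2$, which is within $\delta'/2$ of $L(y)$. This value depends only on the label, so all copies of a subformula have the same value. By Lemma B.2 and induction, the root of $\mathcal T$ has a value in $I_{\Phi(X)}$.

The default token has a value within $\delta'/2$ of $\beta/2$. Hence the target's log-odds of a nondefault first token are within $2\delta$ of
$$\log\frac{\zeta}{1-\zeta}-\frac\beta2+b_{\Phi(X)}.$$
Since $4\delta<b_1-b_0$, the nondefault probability lies in one of two disjoint compact intervals, according to $\Phi(X)$. These intervals depend only on $\alpha$. Let $3\varepsilon_0$ be the distance between them. An estimate within $\varepsilon_0$ then determines $\Phi(X)$.

**Queries.** Let all gates be OR. Each exact query depends on at most one bit of $X$. Compare a run on $X=0$ with a run on an input having a single $1$ in a uniformly random position, using the same random seed. With at most $T$ queries, the runs differ with probability at most $T/2^n$. Success on both requires $T/2^n\ge1/3$. So $T\ge2^{cH}$ for small $c$ and large $H$.

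**PSPACE-hardness.** Deciding quantified Boolean formulas is PSPACE-complete (Stockmeyer & Meyer, 1973). Given such a formula with $n$ variables, take $H=1+\ell n$. Use OR at existential levels and AND at universal levels, and let $X$ be the truth table of the quantifier-free part.

Following a response through the gates identifies either a constant leaf or one assignment. Hence $\mu$ and $\mathcal P$ have circuits that can be built in polynomial time. The value $\Phi(X)$ is the truth value of the quantified formula. ∎

### B.5 Proof of Theorem 3.5

**(i)** Use the construction above with all gates OR. Run (1) on the all-zero and all-one inputs, and mark the second run with a tilde. All logits lie in $[0,\beta]$. So every next-token probability in either run is at least a constant $c_1>0$.

Call a prefix *open* if it is empty or is an internal node of a copy of $\mathcal T$. At every other prefix, all completions have the same reward, so both runs remain uniform. The *level* $j(s)$ of an open prefix is the number of gates completed above it. Input leaves have level $n$.

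A response visits at most $\ell+1$ open prefixes per level. From the root of a gate, it reaches a constant leaf of that gate with probability at least $c_1^\ell$. Put $q=1-c_1^\ell$. From an open prefix of level $j$, the probability of reaching level $i\ge j$ is then at most $q^{i-j-1}$.

Put $\omega=\sqrt q$ and
$$E_k=\max_{s\text{ open},\ a}\ \omega^{j(s)-n}\,|\theta^k(sa)-\tilde\theta^k(sa)|.$$
By Lemma B.1, the two runs' completions of an open prefix of level $j$ differ in TV by at most
$$\sum_{i=j}^{n-1}(\ell+1)\,q^{i-j-1}E_k\,\omega^{n-i}\le CE_k\,\omega^{n-j}.$$
In particular, the two opponents differ by at most $CE_k\omega^n$ in either mode.

The two preference models agree unless one of the compared responses reaches an input leaf. For a completion of a level-$j$ prefix compared with the opponent, this has probability at most $q^{n-j-1}+q^{n-1}$. We claim that, for every open $s$ and token $a$,
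$$|U^k(sa)-\tilde U^k(sa)|\le C'(1+E_k)\,\omega^{n-j(s)}.$$
There are three cases.

- If $sa$ is open, its level is at most $j(s)+1$, and the preceding bounds apply.
- If $sa$ is a constant leaf or the default token, only the opponent's terms contribute.
- If $sa$ is an input leaf, then $j(s)=n-1$ and the difference is at most $\beta$.

By (1), $1+E_{k+1}\le(1+C'\lambda_k)(1+E_k)$. As $E_0=0$, we get $E_k\le e^{C'\Lambda_k}$. The two first-token distributions are therefore within $\omega^ne^{C'\Lambda_k}$ of each other. This is at most $\varepsilon_0$ when $\Lambda_k\le cH$, for small $c$ and large $H$.

The targets of the two games have nondefault probabilities at least $3\varepsilon_0$ apart. So one run is at TV distance at least $\varepsilon_0$ from every target of its game. Pinsker's inequality gives the claim.

**(ii)** Let $U$ be the target's values. For $1\le t\le H$, put $\xi_k(t)=\max_{|s|=t}|\theta^k(s)-U(s)|$. Let $R=1+2\beta$ and $Z_k=\max_tR^{t-H}\xi_k(t)$. The rewards are fixed, so Lemma B.1 gives, for $|s|=t$,
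$$|U^k(s)-U(s)|\le\beta\sum_{i>t}\xi_k(i)\le\frac{\beta Z_kR^{H-t}}{R-1}=\tfrac12Z_kR^{H-t}.$$
By (1), $Z_{k+1}\le(1-\lambda_k/2)Z_k$. Since $Z_0\le\beta$, we have $\xi_k(t)\le\beta R^He^{-\Lambda_k/2}$. The chain rule for KL divergence and Lemma B.1 finish the proof. ∎

### B.6 Proof of Theorem 3.6

**(i)** The leaf values of the two models differ by at most $\delta=\beta\|\mathcal P-\tilde{\mathcal P}\|_\infty$. Suppose first that $\delta\le\delta_0$. In the notation of Lemma B.3, the next-token KL divergence at $s$ is $\log\mathbb Ee^X\le v(s)$. Hence $D_{\rm KL}(\pi^*\|\tilde\pi^*)\le C\delta^2$, and Pinsker's inequality applies. For larger $\delta$, divide the segment from $\mathcal P$ to $\tilde{\mathcal P}$ into short pieces and add the TV distances.

**(ii) Analytic continuation.** Let $U_z$ solve (2) with leaf values $z\beta\mathcal P(y\succ\mu)$. Put $\rho=\delta_0/(2\beta)$. Applying Lemma B.3 at each real point of $[0,1]$ shows that no denominator vanishes when $z$ is within $2\rho$ of $[0,1]$. In this region $U_z(s)$ is analytic in $z$ and bounded by $\beta+1$. Near zero, write $U_z(s)=\sum_{i\ge1}c_i(s)z^i$.

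Define
$$\phi(z)=-\rho\log\big(1-(1-e^{-1/\rho})z\big),\qquad R=\frac{1-e^{-1-1/\rho}}{1-e^{-1/\rho}}>1.$$
Then $\phi(0)=0$, $\phi(1)=1$, and $\phi$ has nonnegative Taylor coefficients. For $|z|\le R$, we have $\operatorname{Re}\phi(z)\in[-\rho,1+\rho]$ and $|\operatorname{Im}\phi(z)|\le\pi\rho/2$. So $\phi(z)$ is at distance less than $2\rho$ from $[0,1]$.

Apply Cauchy's estimate to $z\mapsto U_{\phi(z)}(s)$ and truncate at degree $k$. Evaluating at $z=1$ gives
$$\Big|U_1(s)-\sum_{i\le k}\gamma_ic_i(s)\Big|\le\frac{(\beta+1)R^{-k}}{R-1},\qquad\gamma_i=\sum_{j\le k}[z^j]\,\phi(z)^i\in[0,1].$$
Choose $k=O(\log(1/\varepsilon))$ so that the error is at most $\varepsilon/2$.

**Unbiasedness.** For a probability vector $m$, $B_m(q)$ is the derivative at $t=1$ of $\log\mathbb E_{a\sim m}e^{tq_a}$. For small $q$, it therefore equals $\sum_{j\ge1}\kappa_j(q)/(j-1)!$, where $\kappa_j(q)$ is the $j$-th cumulant of $q_a$. Joint cumulants are multilinear and satisfy
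$$\kappa(Y_1,\dots,Y_j)=\sum_\Pi(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{J\in\Pi}\mathbb E\prod_{i\in J}Y_i.$$
Comparing coefficients in (2) gives $c_1(s)=\beta\,\mathbb E_\mu[\mathcal P(y\succ\mu)\mid s]$. For $r\ge2$, it gives $c_r(y)=0$ on responses and
$$c_r(s)=\mathbb E_a\,c_r(sa)+\sum_{\text{patterns of order }r}w\prod_{J\in\Pi}\mathbb E_a\prod_{i\in J}c_{k_i}(sa),$$
where $a\sim\mu(\cdot\mid s)$. Unrolling the first term expresses $c_r(s)$ as the expected sum of the second term along a completion of $s$. Algorithm 1 samples one summand and reweights it. By induction on $r$ and independence, $\mathbb E\,\mathrm{Coef}(r,s)=c_r(s)$.

**Cost.** A set of size $j$ has at most $j^j\le e^jj!$ ordered partitions. So $\sum_\Pi|w|\le je^j$ for each choice of $(k_1,\dots,k_j)$. There are at most $2^{r-1}$ such choices, which gives $A_r\le2^{r-1}re^r\le11^r$.

Every branching call has at least two children, whose orders sum to its own. By induction,
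$$|\mathrm{Coef}(r,s)|\le\beta^r(11^rH)^{r-1}.$$
One run makes at most $r$ comparisons and $2r$ calls. Each call draws $O(H+r)$ tokens and samples from at most $2^rr^r$ patterns.

For each token $a$, the variable $\sum_{i\le k}\gamma_i\,\mathrm{Coef}(i,sa)$ is bounded in absolute value by
$$M=k\big((1+\beta)11^kH\big)^k=(H/\varepsilon)^{O(\log(1/\varepsilon))}.$$
Average $O(M^2\varepsilon^{-2}\log|\mathcal A|)$ independent copies to obtain $\hat U(sa)$. By Hoeffding's inequality and a union bound, with probability at least $2/3$, we have $|\hat U(sa)-U_1(sa)|\le\varepsilon$ for all $a$.

Output the distribution proportional to $\mu(a\mid s)e^{\hat U(sa)}$. By Lemma B.1, it is within TV distance $\varepsilon$ of $\pi^*(\cdot\mid s)$, and the total cost is as stated. ∎
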